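# Quantum Graph Search: Exact Thresholds for the Value of Merging States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning in a deterministic Markov Decision Process (MDP) with $K$ actions, in which at most $\lambda^H$ states can be reached within the horizon $H$. By merging identical states, a classical planner lowers its worst-case branching factor from $K$ to $\lambda$. By searching over action sequences, a quantum planner lowers it to $\sqrt K$. Counting only calls to the simulator, we determine exactly when merging improves on quantum search. If the simulator runs trajectories from the initial state, the optimal factor is $\min(\lambda,\sqrt K)$, so the two savings never combine. If it is a generative model, the optimal factor is $\sqrt K$ if and only if $\lambda\ge K^{2/3}$. Below this threshold, we bound it between $\lambda^{3/4}$ and $K^{1/4}\lambda^{3/8}$. The upper bound comes from a new algorithm, which beats both methods when $K^{2/5}<\lambda<K^{2/3}$. Finally, we extend the analysis to MDPs whose number of states is bounded at every depth.

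**Keywords:** Online Planning, Graph Search, Quantum Query Complexity.

## 1. Introduction

An online planner chooses an action by calling a simulator. In a deterministic system with discount $\gamma$, a regret of order $\gamma^H$ requires looking $H$ steps ahead. The cost is typically exponential in $H$, and the base of this exponential is the planner's *effective branching factor*.

For the tree-based `OPD` algorithm of Hren and Munos (2008), this factor is at worst the number $K$ of actions. Leurent and Maillard (2020) showed that it can be reduced by storing each state once, however many trajectories lead to it. If only $\lambda^H$ states lie within the horizon, their `GBOP-D` algorithm has factor at most $\lambda$, and no classical planner does better in the worst case.

A second saving is available when the simulator can be run in superposition. Quantum maximum finding (Grover, 1996; Dürr and Høyer, 1996) selects the best action sequence with factor $\sqrt K$. The two savings are hard to combine: graph search writes down every state it meets, whereas quantum search writes down almost none. We ask how much of the value of merging is left to a quantum planner.

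**Related work** Tran et al. (2026) analyse classical graph search in stochastic MDPs. Quantum search over action sequences appears in Dunjko et al. (2016), and Hu et al. (2026) study quantum Monte-Carlo search on a fixed tree. Neither work merges states. Wang et al. (2021) compute a policy for all states, at a cost at least linear in their number.

Dürr et al. (2006) prove a linear quantum lower bound for connectivity in bounded-degree graphs. It uses paths of linear length, whereas our horizon is logarithmic in the number of states. Cornelissen et al. (2026) study constant-length paths with access to an adjacency matrix. The closest algorithms are those of Ambainis et al. (2019) and Caroppo et al. (2026), which combine dynamic programming with Grover search. They work inside a known graph, such as the hypercube, whose vertices and predecessors can be listed. A planner has no such list.

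Several of our tools are borrowed:

- Amplifying over tables of stored values is the idea of quantum walk search (Ambainis, 2007; Magniez et al., 2011).
- Preparing a state along a slowly varying sequence is due to Aharonov and Ta-Shma (2003) and Wocjan and Abeyesinghe (2008).
- Our lower bounds hide a path by removing the other edges that enter it, in the spirit of the adversary bound (Ambainis, 2002) for surjectivity of Beame and Machmouchi (2012).
- They also use the hybrid argument of Bennett et al. (1997), and random state names as in the welded trees of Childs et al. (2003).

Welded trees already show that forgetting how a vertex was reached can help a quantum algorithm on special graphs (Carolan et al., 2026; Miloschewsky and Podder, 2026). Our algorithm draws a benefit from this without assuming any structure beyond the number of states.

**Contributions** Section 3 introduces a quantum planner with factor $K^{1/4}\lambda^{3/8}$. Section 4 gives two lower bounds and the main result, Theorem 12: in the worst case, merging improves on $\sqrt K$ exactly when $\lambda<K^{1/2}$ with trajectories, and exactly when $\lambda<K^{2/3}$ with a generative model. Below the second threshold, our upper and lower bounds do not match. Section 5 treats MDPs of bounded growth. All proofs are in the Supplementary Material.

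## 2. Background

A deterministic MDP has a finite state space $\mathcal S$, an initial state $s_0$, a set $A$ of $K\ge2$ actions, transitions $P(s,a)$, rewards $r(s,a)\in[0,1]$ and a discount $\gamma\in(0,1)$. States and rewards are encoded as bit strings of known, arbitrary length. The planner does not know $P$ or $r$.

Let $Q(s_0,a)$ be the largest return $\sum_t\gamma^tr_t$ that starts with action $a$. The *simple regret* of $a$ is $\max_{a'}Q(s_0,a')-Q(s_0,a)$. For a finite sequence $p$ of actions, $s(p)$ denotes its final state and $R(p)$ its discounted return.

**Definition 1 (Access models)** *A quantum planner alternates arbitrary unitaries, independent of $P$ and $r$, with calls to one of two oracles. It then measures its recommendation.*

***Generative model.*** $\;|s,a\rangle|z\rangle\mapsto|s,a\rangle|z\oplus(P(s,a),r(s,a))\rangle$.

***Trajectories.*** $\;|p\rangle|z\rangle\mapsto|p\rangle|z\oplus(r_0,s_1,\dots,r_{h-1},s_h)\rangle$*, where $p\in A^h$ is played from $s_0$ and may have any length $h$.*

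Classically, calls of either type are made one basis state at a time. We fix $K$, $\gamma$ and $\lambda\in(1,K]$, and write $u=\log\lambda/\log K$.

**Definition 2 (Optimal branching factor)** *Let $n(H)$ be the least number of calls with which some planner achieves simple regret at most $2\gamma^H/(1-\gamma)$, with probability at least $2/3$, in every MDP that has at most $\lambda^H$ states reachable within $H$ steps. Set*
$$\kappa=\limsup_{H\to\infty}n(H)^{1/H}.$$
*We write $\kappa_{\rm cl}$, $\kappa_{\rm traj}$ and $\kappa_{\rm gen}$ for classical, quantum trajectory and quantum generative access.*

These are worst-case quantities, unlike the problem-dependent $\kappa_\infty$ of Leurent and Maillard (2020). Our lower bounds also hold with $\liminf$. Known methods give the following baseline.

**Proposition 3 (Baselines)** *We have $\kappa_{\rm cl}=\lambda$, and both $\kappa_{\rm traj}$ and $\kappa_{\rm gen}$ are at most $\min(\lambda,\sqrt K)$.*

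## 3. Quantum Planning with Merged States

In this section the planner has a generative model. We cut the horizon at a depth $h$. Let $\mathcal P\subseteq A^h$ be a known list of $N$ prefixes. Suppose that the unknown set $X=\{s(p):p\in\mathcal P\}$ has at most $S$ elements, for a known $S\le K^H$.

For a state $v$, let $g(v)$ be $\gamma^h$ times the best return of the $M=K^{H-h}$ suffixes played from $v$. Given a threshold $\tau$, we want to decide whether
$$\max_{p\in\mathcal P}\;R(p)+g(s(p))\ge\tau.\tag{1}$$
Direct quantum search costs about $\sqrt{NM}$ calls. It evaluates $g$ about $\sqrt N$ times, although $g$ has only $S$ relevant arguments.

### 3.1. Data structure

We keep one cell for each $v\in\mathcal S$. A cell is *empty* $|0\rangle$, *open* $|1\rangle$, or *evaluated* with some value $c$, written $|2,c\rangle$. In cell $v$, we abbreviate $|2,g(v)\rangle$ to $|2\rangle$. Let $\mathcal K$ be the subspace in which the cells outside $X$ are empty and the others lie in the span of $|0\rangle,|1\rangle,|2\rangle$.

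**Definition 4 (Random table)** *For $\theta\in[0,1]$, let $\Omega_\theta\in\mathcal K$ be the product state in which every cell of $X$ holds*
$$\omega_\theta=\frac{|0\rangle+\theta|1\rangle+\theta|2\rangle}{\sqrt{1+2\theta^2}}.$$

This is where states are merged. Every element of $X$ has the same weight, however many prefixes reach it, and no prefix is stored.

We cannot afford to list $X$, but we can recognise $\Omega_\theta$ without doing so. Up to a phase, $\omega_\theta$ is the only unit vector of its cell orthogonal to both
$$\alpha_\theta=\frac{\theta|0\rangle-|1\rangle}{\sqrt{1+\theta^2}}\qquad\text{and}\qquad\beta=\frac{|1\rangle-|2\rangle}{\sqrt2}.$$
On $\mathcal K$, let $T_1$ project on "no cell of $X$ is in state $\alpha_\theta$", and let $T_2$ project on "no cell is in state $\beta$". Testing $T_1$ is a search over prefixes and never evaluates $g$. Testing $T_2$ is a search over the few non-empty cells and never uses a prefix.

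**Lemma 5 (Two tests recognise the table)** *On $\mathcal K$, for every $L\ge1$,*
$$\big\|(T_2T_1)^L-|\Omega_\theta\rangle\langle\Omega_\theta|\big\|\le2^{-L/2}.$$

Alternating the tests therefore implements the *phase gates* $\mathrm{Id}+(e^{i\varphi}-1)|\Omega_\theta\rangle\langle\Omega_\theta|$. Their cost involves the sum of the costs of the two searches, where nesting the searches would give the product.

### 3.2. Planning algorithm

Call a table *successful* if, for some $p\in\mathcal P$, cell $s(p)$ is evaluated with a value $c\ge\tau-R(p)$. This too is tested by a search over prefixes.

> **Algorithm 1:** *Quantum Table Search.*
>
> 1. Set $\theta=S^{-1/4}$ and $F=\lceil2S^{1/4}\rceil$. Start from the empty table $\Omega_0$.
> 2. **For** $j=1,\dots,F$, move from $\Omega_{(j-1)\theta/F}$ to $\Omega_{j\theta/F}$ by fixed-point search. ▷ `Fill the table`
> 3. Apply $O(1/\theta)$ rounds of amplitude amplification towards successful tables. ▷ `Search`
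> 4. **Return** whether the table is successful.

**Theorem 6** *Repeating Algorithm 1 $O(H)$ times decides (1) with error probability at most $2^{-H}$, using*
$$\mathrm{poly}(H)\,\big(S^{1/4}\sqrt N+\sqrt{SM}\big)$$
*calls to the generative model. Consequently, $\kappa_{\rm gen}\le K^{1/4}\lambda^{3/8}$.*

**Remark 7 (Resources)** *Only simulator calls are counted, and we make no claim about gates or memory. The test $T_2$ simulates from a state without holding a path to it, which a trajectory oracle does not allow.*

## 4. Analysis

Theorem 6 improves on $\sqrt K$ when $\lambda<K^{2/3}$. We now show that no planner does so for larger $\lambda$, and that with trajectories the baseline is already optimal.

### 4.1. A family of hard MDPs

Fix $c>0$ and let $W$ be a large power of $K$. Set
$$b=\lceil\sqrt{\log W}\rceil,\qquad B=K^b,\qquad \ell=\lceil c\log_K(W)/b\rceil.$$
Then $B$ and $2^\ell$ are $W^{o(1)}$, while $B^\ell=W^{c+o(1)}$. We write $f\lesssim f'$ for $f\le W^{o(1)}f'$, and $[k]=\{1,\dots,k\}$.

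Take disjoint sets $\mathcal V_0,\dots,\mathcal V_\ell$ of $W$ vertices each. The edges of layer $t$ are $\mathcal E_t=\mathcal V_{t-1}\times A^b$. A *wiring* $x$ assigns a head $x(e)\in\mathcal V_t$ to each $e\in\mathcal E_t$. Each vertex has a *key* $\xi(v)\in[W^{10}]$. Keys equal $1$ on $\mathcal V_0$, and are independent and uniform elsewhere.

A wiring and its keys define the following MDP. All unspecified rewards are zero.

- From $s_0$, action $a_1$ enters a fixed $K$-ary tree whose leaves are the states $(v,1,\emptyset)$, for $v\in\mathcal V_0$.
- In a state $(v,z,p)$ with $v\notin\mathcal V_\ell$ and $|p|<b$, an action is appended to $p$. When this completes an edge $e$, the next state is $(x(e),\xi(x(e)),\emptyset)$ if $z=\xi(v)$, and an absorbing sink otherwise.
- The states of $\mathcal V_\ell$ are reached at time $d=1+\log_KW+b\ell$, and lead to the sink. One vertex of $\mathcal V_\ell$ may be a *goal*. Acting there with the correct key pays $1$.
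- Every other action at $s_0$ pays a fixed amount in $[\gamma^d/3,2\gamma^d/3]$ and leads to the sink.

Only $W^{1+o(1)}$ states are reachable. To have regret below $\gamma^d/3$, a planner must decide whether there is a reachable goal.

**Definition 8 (Hidden chain)** *Draw $v_t\in\mathcal V_t$ for $0\le t\le\ell$ and $p_t\in A^b$ for $t\in[\ell]$, independently and uniformly. Set $e_t=(v_{t-1},p_t)$.*

*Draw a wiring $\bar x$ by sending each $e\in\mathcal E_t$ independently to a uniform element of $\mathcal V_t\setminus\{v_t\}$. Let $J$ contain each edge independently with probability $1/W$. Let $x$ be $\bar x$ with the edges of $J\cap\mathcal E_t$ redirected to $v_t$, for every $t$.*

*For $I\subseteq[\ell]$, the wirings $x^I$ and $\bar x^I$ further redirect $e_t$ to $v_t$ for each $t\in I$. Finally, set $y=\bar x^{[\ell]}$.*

In $y$, the only path to $v_\ell$ is the chain $e_1,\dots,e_\ell$. We say that a planner *detects the goal* if, for every outcome of these draws and of the keys, it distinguishes $y$ without a goal from $y$ with goal $v_\ell$, with error at most $1/3$.

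The other wirings serve only in the analysis. The wiring $x$ is uniform and independent of the chain, and $x^I$ reveals little about it.

**Lemma 9 (The chain is hidden in $x^I$)** *For every $I\subseteq[\ell]$ and large $W$:*

*(i) $x^I$ is uniform, and independent of $\big(v_0,p_1,\dots,p_\ell,(v_t)_{t\notin I}\big)$.*

*(ii) Let $t\le k$. Except with probability $W^{-4}$, every value of $v_t$ has conditional probability at most $6/W$ given the first $k$ layers of $x^I$.*

### 4.2. Lower bound with trajectories

**Proposition 10** *A planner that detects the goal with $n\le W$ trajectory calls satisfies*
$$1\lesssim\frac nW+\frac n{\sqrt{WB^\ell}}.$$

The proof runs the planner on $x^{[\ell]}$ and averages its state vector over $J$. This average nearly follows the evolution on $y$. It also puts little weight on the chain, which in $x^{[\ell]}$ is a uniform choice among $WB^\ell$ paths.

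### 4.3. Lower bound with a generative model

That argument fails for a generative model, as it must by Theorem 6. In $x^{[\ell]}$, the planner can learn the key of $v_\ell$ along some other path, and then query $v_\ell$ directly. We cancel these contributions by inclusion–exclusion over the edges of the chain, at the price of one more error term.

**Proposition 11** *A planner that detects the goal with $n\le W$ generative calls satisfies*
$$1\lesssim\frac nW+\frac{n^2}{W^{3/2}}+\frac n{\sqrt{WB^\ell}}.$$

Thus quantum search over all $WB^\ell$ paths remains optimal, up to a factor $W^{o(1)}$, as long as there are at most $W^{3/2}$ of them.

### 4.4. The value of merging

**Theorem 12** *For all $K\ge2$, $\gamma\in(0,1)$ and $\lambda\in(1,K]$,*
$$\kappa_{\rm traj}=\min\big(\lambda,\sqrt K\big),$$
$$\min\big(\lambda^{3/4},\sqrt K\big)\;\le\;\kappa_{\rm gen}\;\le\;\min\big(\lambda,\;K^{1/4}\lambda^{3/8},\;\sqrt K\big).$$
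*In particular, $\kappa_{\rm gen}=\sqrt K$ if and only if $\lambda\ge K^{2/3}$. Moreover, $\kappa_{\rm gen}<\kappa_{\rm traj}$ whenever $K^{2/5}<\lambda<K^{2/3}$.*

Each access model therefore has its own exact threshold.

| Access | Factor of tree search | Merging lowers it if and only if |
|---|---|---|
| Classical | $K$ | $\lambda<K$ |
| Quantum generative model | $\sqrt K$ | $\lambda<K^{2/3}$ |
| Quantum trajectories | $\sqrt K$ | $\lambda<K^{1/2}$ |

### 4.5. Illustrative example

Let $K=64$. If $\lambda=16$, the action sequences outnumber the states by a factor $4^H$. Classical graph search saves this whole factor. A quantum planner gains nothing from it in the exponent, since $\kappa_{\rm traj}=\kappa_{\rm gen}=8$.

If $\lambda=8$, classical graph search and quantum tree search both have factor $8$, and no trajectory-based planner does better. Algorithm 1 has factor $2^{21/8}<6.2$.

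## 5. Extension to Systems of Bounded Growth

Definition 2 bounds the number of states at a single horizon. Suppose instead that, for every $h$, the sequences of length $h$ reach at most $3\lambda^h$ distinct states. Let $\kappa'$ be the optimal branching factor on this class, and define the *speed-up* $\sigma=\log\lambda/\log\kappa'$.

This class does not depend on $H$, so the result can be read at a fixed budget. With $n$ calls, a planner can guarantee simple regret
$$n^{-\sigma\log(1/\gamma)/\log\lambda+o(1)}$$
with probability $2/3$, and no larger exponent is possible. Since the first levels are now small, they can be merged classically before the quantum search begins.

**Theorem 13** *On MDPs of bounded growth, with $u=\log\lambda/\log K\in(0,1]$,*
$$\sigma_{\rm cl}=1,\qquad\sigma_{\rm traj}=1+u,\qquad\frac{2+4u}{2+u}\le\sigma_{\rm gen}\le\frac{4+2u}3.$$
*In particular, $1<\sigma_{\rm traj}<\sigma_{\rm gen}<2$ whenever $1<\lambda<K$.*

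With trajectories, the optimal regret is thus the product of the classical graph rate $n^{-\log(1/\gamma)/\log\lambda}$ and the classical tree rate $n^{-\log(1/\gamma)/\log K}$. With a generative model, the two bounds differ by $2(1-u)^2/(6+3u)$. They agree to first order at $u=1$, and are within $5\%$ of each other for all $\lambda\ge\sqrt K$.

## Conclusion

We have determined when merging states lowers the worst-case branching factor of a quantum planner in a deterministic MDP. The answer depends on whether the simulator can restart from a given state, a distinction that does not affect the classical factor. With trajectories, the optimal factor is now known for every $\lambda$. With a generative model, the threshold is exactly $K^{2/3}$, and the value of $\kappa_{\rm gen}$ below it remains open.

---

# Supplementary Material

**Outline** Appendix A proves the baselines and the guarantee of Algorithm 1. Appendix B proves the lower bounds, and then Theorems 12 and 13.

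## Appendix A. Proofs for Sections 2 and 3

We use three standard results.

**Search** (Grover, 1996; Dürr and Høyer, 1996). The OR or the maximum of $N$ values can be XORed into a register, with the workspace restored, up to error $\delta$ in norm. This takes $O(\sqrt N\log(1/\delta))$ evaluations. The values may depend on other registers that are only read. This coherent form follows from the usual one by repeating, copying the answer and uncomputing.

**Amplification** (Brassard et al., 2002). Let $\Omega$ be a state and $T$ a projector, with $\|T\Omega\|$ either $0$ or at least $\theta/2$. From one copy of $\Omega$ and $O(1/\theta)$ reflections about $\Omega$ and $T$, one obtains a test that never accepts in the first case. In the second case it accepts with probability at least an absolute constant.

**Fixed-point search** (Grover, 2005; Wocjan and Abeyesinghe, 2008). If $|\langle\Omega|\Omega'\rangle|\ge3/4$, a fixed sequence of $O(\log(1/\delta))$ phase gates for $\Omega$ and $\Omega'$ maps $\Omega$ to $\Omega'$, up to a global phase and an error $\delta$.

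Let $Q_H(a)$ be the best $H$-step return that starts with $a$. Since $0\le Q(s_0,a)-Q_H(a)\le\gamma^H/(1-\gamma)$, a planner meets Definition 2 if it maximises $Q_H$ to within $\gamma^H$.

### A.1. Proof of Proposition 3

**Proof** Breadth-first search learns every transition within the horizon with at most $K\lambda^H$ calls of either type. Maximum finding over $A^H$ takes $O(K^{H/2})$ trajectory calls, and each can be simulated with $2H$ generative calls.

For the classical lower bound, take the MDP of Section 4.1 with $\ell=0$, and let $W$ be the largest power of $K$ below $\mu^H$, where $1<\mu<\lambda$. For large $H$ it belongs to the class, and $\gamma^d/3>2\gamma^H/(1-\gamma)$. Each call inspects at most one vertex of $\mathcal V_0$. Distinguishing a uniformly placed goal from no goal therefore takes at least $W/3$ calls. Let $\mu\to\lambda$. ∎

### A.2. Proof of Lemma 5

**Proof** On $\mathcal K$, the operator $T_2T_1$ is the tensor product over $X$ of
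$$(\mathrm{Id}-|\beta\rangle\langle\beta|)(\mathrm{Id}-|\alpha_\theta\rangle\langle\alpha_\theta|).$$
Both factors fix $\omega_\theta$ and preserve its orthogonal complement, which is the plane spanned by $\alpha_\theta$ and $\beta$. In this plane they project on the lines orthogonal to $\beta$ and to $\alpha_\theta$. Their product there has norm $|\langle\alpha_\theta|\beta\rangle|\le2^{-1/2}$.

Hence $T_2T_1$ is the orthogonal direct sum of the identity on $\Omega_\theta$ and of operators of norm at most $2^{-1/2}$. ∎

### A.3. Proof of Theorem 6

**Proof** Let $m=\sqrt S$, so that every parameter $\vartheta\le\theta$ used by the algorithm satisfies $\vartheta^2S\le m$. Let $L=CH$ for a large constant $C$, and run all subroutines with error $\delta=2^{-L}$.

*Correctness with exact phase gates.* The vectors $\omega_\vartheta$ lie in one plane, at angle $\arctan(\sqrt2\vartheta)$ from $|0\rangle$. Consecutive parameters differ by at most $1/(2\sqrt S)$, so consecutive angles differ by at most $1/\sqrt{2S}$. Consecutive tables therefore have overlap at least $(1-\frac1{4S})^S\ge3/4$, and step 2 prepares $\Omega_\theta$ up to error $F\delta$.

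If (1) fails, no table in $\mathcal K$ is successful. If (1) holds for a prefix $p$, then cell $s(p)$ of $\Omega_\theta$ is evaluated with probability at least $\theta^2/3$. Amplification separates the two cases. In total, a run uses $G=O(LS^{1/4})$ phase gates and success tests.

*Phase gates from tests.* Perform $T_1$ and $T_2$ alternately, $L$ times each, writing the outcomes coherently in fresh qubits. Apply the phase if all tests pass, then undo the tests. This is exact on $\Omega_\vartheta$. By Lemma 5, it has error at most $2\cdot2^{-L/2}$ on the orthogonal complement in $\mathcal K$.

*Cost of the tests.* For $T_1$, rotate every cell so that $\alpha_\vartheta$ becomes a basis vector. This needs no call. The test is then an OR over $p\in\mathcal P$ of a bit read in cell $s(p)$, and costs $\mathrm{poly}(H)\sqrt N$ calls. The success test has the same cost.

For $T_2$, use the product basis of $\mathcal K$ formed from $|0\rangle$, $\beta$ and $(|1\rangle+|2\rangle)/\sqrt2$. Each basis vector has a definite set of non-empty cells. To test the $j$-th of them, compute its name $v$, compute $g(v)$ by maximum finding, flip an output bit if the cell is in state $\beta$, and uncompute. This only reads the basis vector, and costs $\mathrm{poly}(H)\sqrt M$ calls.

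We take the OR over the first $m'=\lceil20Lm\rceil$ non-empty cells. This *truncated* test costs $\mathrm{poly}(H)\sqrt{mM}$ calls. It agrees with $T_2$ on tables with at most $m'$ non-empty cells.

*Effect of truncation.* Let $\nu$ be the operator counting non-empty cells, and set $\|\psi\|_*=\|2^\nu\psi\|$. Then
$$\|\Omega_\vartheta\|_*\le(1+8\vartheta^2)^{S/2}\le e^{4m}.$$
An exact phase gate adds to a unit vector a multiple of some $\Omega_\vartheta$, with a coefficient of modulus at most $2$. The success test commutes with $\nu$. Every state of the run with exact phase gates thus has $\|\psi\|_*\le(1+2G)e^{4m}$.

Now apply to such a state the circuit for one phase gate, with untruncated tests. The test $T_2$ commutes with $\nu$. In each cell, $2^\nu T_12^{-\nu}$ is the identity on $|2\rangle$. On the span of $|0\rangle$ and $|1\rangle$, it has norm
$$\frac{\sqrt{(1+4\vartheta^2)(1+\vartheta^2/4)}}{1+\vartheta^2}\le e^{2\vartheta^2}.$$
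A coherent test of $T_1$ therefore multiplies $\|\cdot\|_*$ by at most $1+2e^{2m}\le e^{4m}$. The circuit contains $2L$ such tests. At every point in it, the component with $\nu>m'$ has norm at most
$$2^{-m'}(1+2G)e^{12Lm}\le(1+2G)2^{-L}.$$

*Total error and cost.* Errors add up along a sequence of unitaries. There are $2^{O(H)}$ subroutine invocations, with an exponent that does not depend on $C$, so the total error is $o(1)$ for large $C$. A run costs
$$G\cdot\mathrm{poly}(H)\big(\sqrt N+S^{1/4}\sqrt M\big),$$
which is the claimed bound. Comparing the acceptance frequency of $O(H)$ runs with a fixed constant reduces the error to $2^{-H}$.

*Planning.* For each first action, let $\mathcal P$ contain all its continuations to length $h=\lceil H(\frac12+\frac u4)\rceil$, and take $S=\lambda^H$. Both $S^{1/4}\sqrt N$ and $\sqrt{SM}$ are $O(K^{H/4}\lambda^{3H/8})$. Bisection over $O(H)$ thresholds locates each $Q_H(a)$ to within $\gamma^H/2$. ∎

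## Appendix B. Proofs for Sections 4 and 5

### B.1. Proof of Lemma 9

**Proof** (i) The pair formed by the chain and $x^I$ is uniform among the pairs that satisfy $x^I(e_t)=v_t$ for all $t\in I$. Such pairs correspond bijectively to free choices of the wiring, of $v_0,p_1,\dots,p_\ell$ and of $(v_t)_{t\notin I}$.

(ii) For a given wiring, let $\mu_{j,t}$ be the law on $\mathcal V_t$ of a walk that starts uniformly in $\mathcal V_j$ and follows uniform outgoing edges. By (i), the conditional law of $v_t$ is $\mu_{j,t}$, where $j$ is the largest element of $\{0,\dots,t\}\setminus I$.

We have $\mu_{j,j}=1/W$. Condition on the layers before $t$, and suppose that $\mu_{j,t-1}\le6/W$ everywhere. Then $\frac{WB}6\mu_{j,t}(v)$ is a sum of independent $[0,1]$-valued variables with mean $B/6$. By Chernoff's bound, it exceeds $B$ with probability at most $(e/6)^B\le2^{-B}$. A union bound gives a failure probability of at most $(\ell+1)^2W2^{-B}\le W^{-4}$. ∎

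### B.2. Notation for the lower bounds

A planner's states satisfy $\psi_{i+1}=U_{i+1}O\psi_i$, where $\psi_0$ and the unitaries $U_i$ are fixed. For a wiring $x'$, we write $O(x')$ and $\psi_i(x')$ for the oracle and the states *without* a goal. We omit $i$ in statements that hold at every time.

For a random vector, let $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$, where the expectation covers Definition 8 and the keys. Let $\mathbb E_j$ denote averaging over the part of $J$ in layers $j+1,\dots,\ell$, with everything else fixed. It does not increase $\|\cdot\|_2$.

Lemma 9(ii) is used in the following form. Let $t\le k$. Let $Z$ be a vector with $\|Z\|\le2$, and let $(\Lambda_v)_{v\in\mathcal V_t}$ be mutually orthogonal projectors. Suppose that both depend only on the first $k$ layers of $x^I$, and on further randomness that is independent of the pair formed by these layers and $v_t$. Then
$$\|\Lambda_{v_t}Z\|_2^2\le\frac6W\|Z\|_2^2+4W^{-4}.\tag{2}$$

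We say that random vectors $(\phi_i)$, not necessarily of unit norm, *track* an oracle $O$ with error $\varepsilon$ if $\phi_0=\psi_0$ and
$$\|\phi_{i+1}-U_{i+1}O\phi_i\|_2\le\varepsilon\qquad\text{for all }i<n.$$
By unitarity, $\phi_i$ is then within $i\varepsilon$ of the true state under $O$.

For a planner that detects the goal, the two final states are always at distance at least $1/3$. Therefore:
$$\text{if one sequence tracks }y\text{ both with and without the goal, with error }\varepsilon,\text{ then }n\varepsilon\ge1/6.\tag{3}$$

### B.3. Proof of Proposition 10

**Proof** Let $\psi=\psi(x^{[\ell]})$ and $\phi=\mathbb E_0\psi$. Let $\Pi_p$ project on calls to the sequence $p$. Let $\chi_p$ indicate that the path of $p$ in $y$ uses an edge of $J\setminus\{e_1,\dots,e_\ell\}$. If $\chi_p=0$, then $O(x^{[\ell]})$ and $O(y)$ give the same answer to $p$.

Since $y$ does not depend on $J$, we have $\mathbb E_0\chi_p\le\ell/W$. Both oracles preserve the range of each $\Pi_p$, so the Cauchy–Schwarz inequality gives
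$$\big\|\mathbb E_0\big[(O(x^{[\ell]})-O(y))\psi\big]\big\|_2^2\le\frac{4\ell}W\;\mathbb E\sum_p\chi_p\|\Pi_p\psi\|^2.$$
If $\chi_p=1$, consider the first such edge used by $p$. In $x^{[\ell]}$, it takes $p$ to some $v_t$. Apply (2) for each $t$, with $\Lambda_v$ projecting on the sequences that visit $v$ in $x^{[\ell]}$. The last expectation is then $\lesssim1/W$. Hence $\phi$ tracks $O(y)$ with error $\lesssim1/W$.

Adding the goal to $y$ changes the answer only for sequences that enter $v_0$ and then play $p_1,\dots,p_\ell$. Let $\Pi$ project on these sequences. By Lemma 9(i), the tuple $(v_0,p_1,\dots,p_\ell)$ is uniform and independent of $\psi$. Thus
$$\|\Pi\phi\|_2\le\|\Pi\psi\|_2\le(WB^\ell)^{-1/2}.$$
The goal adds at most twice this quantity to the tracking error, and (3) concludes. ∎

### B.4. Proof of Proposition 11

Let $\Pi_e$ project on the calls that complete the edge $e$. Let $\Pi_v$ project on the calls at states $(v,\cdot,\cdot)$, and $\Pi_v^\xi\le\Pi_v$ on those that carry the correct key.

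Let $x^{I,k}$ be the wiring equal to $x^I$ in layers $1,\dots,k$ and to $\bar x^I$ in the later layers. In particular, $x^{I,0}=\bar x^I$. For $I\subseteq[k]$, set
$$\Psi_{I,k}=\mathbb E_0\,\psi(x^{I,k}).$$
We will apply (3) to
$$\phi=\sum_{k=0}^{\ell}\Delta_k,\qquad\text{where}\qquad\Delta_k=\sum_{I\subseteq[k]}(-1)^{k-|I|}\Psi_{I,k}.$$
This sum has fewer than $2^{\ell+1}=W^{o(1)}$ terms. We first prove four lemmas.

**Lemma 14 (Keys cannot be guessed)** *Fix a wiring $x'$, and a set $Y$ of vertices outside $\mathcal V_0$ that receives no edge from outside $Y$. With the expectation taken over the keys:*

*(i) $\|\Pi_v^\xi\psi(x')\|_2\le4W^{-4}$ for every $v\in Y$.*

*(ii) If $x''$ differs from $x'$ only on edges whose tail is in $Y$, then $\|\psi(x')-\psi(x'')\|_2\le4W^{-4}$.*

**Proof** Let $O^\circ$ be the oracle that treats every key presented at a vertex of $Y$ as wrong. It is the same for $x'$ and $x''$, and it does not depend on the keys of $Y$. Its states $\psi^\circ$ therefore satisfy
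$$\Big\|\sum_{v\in Y}\Pi_v^\xi\psi^\circ\Big\|_2\le W^{-5}.$$
So $\psi^\circ$ tracks both $O(x')$ and $O(x'')$ with error $2W^{-5}$. Both claims follow from $n\le W$. ∎

**Lemma 15 (Averaging removes the edges of $J$)** *For $I\subseteq[k]$ and $j\le k$, the sequence $\mathbb E_j\psi(x^{I,k})$ tracks $O(x^{I,j})$ with error $\lesssim1/W$.*

**Proof** Write $\psi=\psi(x^{I,k})$. Let $\mathcal E$ be the set of edges in layers $j+1,\dots,k$, other than the $e_t$ with $t\in I$. Then
$$O(x^{I,k})-O(x^{I,j})=\sum_{e\in\mathcal E}\mathbf 1_{e\in J}\,C_e,$$
where $C_e=\Pi_eC_e\Pi_e$ has norm at most $2$ and does not depend on $J$. The oracle $O(x^{I,j})$ commutes with $\mathbb E_j$. By orthogonality and the Cauchy–Schwarz inequality, the squared tracking error is
$$\mathbb E\sum_{e\in\mathcal E}\big\|C_e\,\mathbb E_j[\mathbf 1_{e\in J}\Pi_e\psi]\big\|^2\le\frac4W\;\mathbb E\sum_{e\in\mathcal E\cap J}\|\Pi_e\psi\|^2.$$
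An edge of $\mathcal E\cap J$ in layer $t$ has head $v_t$ in $x^I$. Apply (2) for each $t\in[k]$, with $\Lambda_v=\sum_{e:\,x^I(e)=v}\Pi_e$. This is allowed because $I\subseteq[k]$, so the later layers of $x^{I,k}$ involve the chain only through $v_{k+1},\dots,v_\ell$. The last expectation is therefore $\lesssim1/W$. ∎

**Lemma 16 (Cutting the chain)** *If $I\subseteq[k]$ and $t\in[k]\setminus I$, then*
$$\big\|\Pi_{v_{t-1}}\big(\Psi_{I,k}-\Psi_{I\cap[t-1],\,t-1}\big)\big\|_2\lesssim\frac n{W^{3/2}}.$$

**Proof** Let $Z=\mathbb E_{t-1}\psi(x^{I,k})-\psi(x^{I,t-1})$. Lemma 15 gives $\|Z\|_2\lesssim n/W$.

Since $t\notin I$, the edge $e_t$ plays no special role in either wiring. Hence $Z$ is a function of:

- the first $t-1$ layers of $x^I$;
- the keys, the vertices $v_t,\dots,v_\ell$, the words $p_{t+1},\dots,p_\ell$, and layers $t,\dots,\ell$ of $\bar x$.

The second group is independent of the pair formed by the first group and $v_{t-1}$. Inequality (2) thus gives $\|\Pi_{v_{t-1}}Z\|_2\lesssim n/W^{3/2}$.

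In $x^{I,t-1}$, the set $Y=\{v_t,\dots,v_\ell\}$ receives no edge from outside. The wiring $x^{I\cap[t-1],t-1}$ differs from it only on edges whose tail is in $Y$. By Lemma 14(ii), their states are within $4W^{-4}$ of each other. It remains to apply $\mathbb E_0$, which commutes with $\Pi_{v_{t-1}}$. ∎

**Lemma 17 (The end of the chain is rarely queried)** *We have $\|\Pi_{v_\ell}\Delta_\ell\|_2\le(WB^\ell)^{-1/2}$.*

**Proof** Let $\zeta_e=W\mathbf 1_{e\in J}-1$. These variables are orthogonal, with second moment $W-1$. Redirecting $e_t$ to $v_t$ amounts to conditioning on $e_t\in J$, so
$$\Psi_{I,\ell}=\mathbb E_0\Big[\psi(x)\prod_{t\in I}(1+\zeta_{e_t})\Big],\qquad\text{and hence}\qquad\Delta_\ell=\mathbb E_0\Big[\psi(x)\prod_{t=1}^\ell\zeta_{e_t}\Big].$$
Set $Z_\ell=\Pi_{v_\ell}\psi(x)$, and let $Z_{t-1}$ be the average of $\zeta_{e_t}Z_t$ over $J\cap\mathcal E_t$. Then $Z_0=\Pi_{v_\ell}\Delta_\ell$. Since $x$ is independent of the chain, $\|Z_\ell\|_2^2\le1/W$.

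Fix $t$. Condition on the keys, the first $t-1$ layers of $x$, layers $t,\dots,\ell$ of $\bar x$, and $v_t,\dots,v_\ell,p_{t+1},\dots,p_\ell$. Then $Z_t$ depends only on $J\cap\mathcal E_t$. The edge $e_t$ is independent of this set, and uniform among the $WB$ edges of $\mathcal E_t$. Under this conditioning, Bessel's inequality reads
$$\sum_{e\in\mathcal E_t}\big\|\mathbb E[\zeta_eZ_t]\big\|^2\le(W-1)\,\mathbb E\|Z_t\|^2.$$
Dividing by $WB$ and removing the conditioning gives $\|Z_{t-1}\|_2^2\le\|Z_t\|_2^2/B$. The claim follows by induction. ∎

We can now prove the proposition.

**Proof** At time $0$, every $\Psi_{I,k}$ equals $\psi_0$. So $\Delta_k=0$ for $k\ge1$, and $\phi_0=\psi_0$.

For $t\in[\ell]$, let $D_t=O(\bar x^{\{t\}})-O(\bar x)$. Let $D_{\ell+1}$ be the change in the oracle caused by making $v_\ell$ a goal. These operators act on disjoint sets of calls, so
$$O(\bar x^I)=O(\bar x)+\sum_{t\in I}D_t.$$
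Moreover, $\|D_t\|\le2$ and $D_t=D_t\Pi^\xi_{v_{t-1}}$ for all $t\in[\ell+1]$.

By Lemma 15 with $j=0$, each $\Psi_{I,k}$ tracks $O(\bar x^I)=O(y)-\sum_{t\in[\ell]\setminus I}D_t$ with error $\lesssim1/W$. Summing with signs, $\phi$ tracks $O(y)$ with error
$$\lesssim\frac1W+\sum_{t=1}^\ell\|D_t\Theta_t\|_2,\qquad\text{where}\qquad\Theta_t=\sum_{k=0}^\ell\;\sum_{I\subseteq[k]\setminus\{t\}}(-1)^{k-|I|}\Psi_{I,k}.$$

To bound $D_t\Theta_t$, replace every $\Psi_{I,k}$ with $k\ge t$ by $\Psi_{I\cap[t-1],t-1}$. By Lemma 16, this changes $D_t\Theta_t$ by $\lesssim n/W^{3/2}$. After the replacement:

- For each $k>t$, the terms cancel in pairs, by adding $k$ to $I$ or removing it.
- The terms with $k=t$ sum to $-\Delta_{t-1}$. They cancel the terms with $k=t-1$, which sum to $\Delta_{t-1}$.
- For $k\le t-2$, the vertex $v_{t-1}$ has no incoming edge in $x^{I,k}$. Lemma 14(i) gives $\|D_t\Psi_{I,k}\|_2\le8W^{-4}$.

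Thus $\phi$ tracks $O(y)$ with error $\lesssim1/W+n/W^{3/2}$.

Adding the goal increases the tracking error by at most $\|D_{\ell+1}\phi\|_2$. For $k<\ell$, the vertex $v_\ell$ has no incoming edge in $x^{I,k}$, so these terms contribute $\lesssim W^{-4}$ by Lemma 14(i). By Lemma 17, the term $\Delta_\ell$ contributes at most $2(WB^\ell)^{-1/2}$. We conclude with (3). ∎

### B.5. Proof of Theorem 12

**Proof** The upper bounds are Proposition 3 and Theorem 6.

By Propositions 10 and 11, detecting the goal takes at least $W^{\eta-o(1)}$ calls, where
$$(c,\eta)=(1,1)\ \text{ for trajectories},\qquad(c,\eta)=\big(\tfrac12,\tfrac34\big)\ \text{ for a generative model}.$$
Fix $1<\mu<\min(\lambda,K^{1/(1+c)})$, and let $W$ be the largest power of $K$ below $\mu^H$. For large $H$, the MDPs of Section 4.1 have $W^{1+o(1)}\le\lambda^H$ reachable states.

Also $d=(1+c+o(1))\log_KW$, so $H-d\to\infty$ and eventually $2\gamma^H/(1-\gamma)<\gamma^d/3$. Any planner meeting Definition 2 then detects the goal, which gives $n(H)\ge\mu^{\eta H-o(H)}$. Letting $\mu$ increase to its bound,
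$$\kappa_{\rm traj}\ge\min(\lambda,\sqrt K),\qquad\kappa_{\rm gen}\ge\min(\lambda,K^{2/3})^{3/4}=\min(\lambda^{3/4},\sqrt K).$$
Finally, $K^{1/4}\lambda^{3/8}$ is below $\sqrt K$ exactly when $\lambda<K^{2/3}$, and below $\lambda$ exactly when $\lambda>K^{2/5}$. ∎

### B.6. Proof of Theorem 13

**Proof** *Upper bounds.* Rounding depths to integers only changes constant factors. Let $n=\lambda^{h_0}$, and explore classically to depth $h_0$ with $O(n)$ calls. For each first action and each state at that depth, keep one prefix of largest return. There are $O(n)$ such prefixes, and each $Q_H(a)$ is attained by extending one of them. Taking $H=h_0$ gives $\sigma_{\rm cl}\ge1$.

With trajectories, choose $h_0$ so that $K^{H-h_0}=n$. Maximum finding over the $O(n^2)$ extensions takes $O(n)$ calls, and $\lambda^H=n^{1+u}$.

With a generative model, write $H=h_0+h_1+h_2$, with $K^{h_1}=n^{1/(2+u)}$ and $K^{h_2}=n^{2/(2+u)}$. For each first action, apply Theorem 6 to all extensions of its kept prefixes by $h_1$ actions, bisecting over $\tau$ as before. Then
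$$N=O\big(n^{\frac{3+u}{2+u}}\big),\qquad S=O\big(n^{\frac{2+2u}{2+u}}\big),\qquad M=O\big(n^{\frac2{2+u}}\big).$$
Both $S^{1/4}\sqrt N$ and $\sqrt{SM}$ are $O(n)$, and $\lambda^H=n^{1+3u/(2+u)}=n^{(2+4u)/(2+u)}$.

*Lower bounds.* Replace the initial tree of Section 4.1 by a fixed layered graph with $\min(W,\lceil\lambda^j\rceil)$ states at level $j$, for $0\le j\le\lceil\log_\lambda(WB)\rceil$. Its last level is $\mathcal V_0$. Since $\lambda\le K$, the $K$ actions can map each level onto the next.

Every later depth contains at most $WB+1$ reachable states, so these MDPs have bounded growth. The proofs of Propositions 10 and 11 are unchanged, because they only use that the part before $\mathcal V_0$ is fixed and that each action sequence enters at most one vertex of $\mathcal V_0$.

The goal now lies at a depth $d$ with $\lambda^d=W^{1+cu+o(1)}$. The argument of Appendix B.5, with $1<\mu<\lambda^{1/(1+cu)}$, gives $\sigma\le(1+cu)/\eta$. This equals $1+u$ for trajectories and $(4+2u)/3$ for a generative model. The classical argument of Appendix A.1, with $\ell=0$, gives $\sigma_{\rm cl}\le1$.

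The strict inequalities for $u<1$ follow from $3/(2+u)>1$ and $(4+2u)/3<2$. ∎
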